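# Ergodic primal convergence in dual subgradient schemes without constraint qualification or feasibility: a sharp threshold for monotone averaging rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Larsson, Patriksson and Strömberg showed that averages of the subproblem solutions in a Lagrangean dual subgradient scheme converge to the solution set of a convex program over a compact set. They assumed a Slater point and square-summable step lengths. We consider the same scheme, with vanishing step lengths of divergent sum, and assume neither a constraint qualification nor feasibility. The averages weighted by the step lengths are shown to converge to the set of least-cost points among those of least constraint violation.

We then determine which other averages share this property. Suppose that the step lengths vary by a bounded factor between iterations $t$ and $2t$, and that the ratio of weight to step length is nondecreasing within each average. Let $A_t$ be the sum of the first $t$ step lengths. Convergence holds for all programs and all runs if and only if the latest $o(A_t)$ subproblem solutions always carry a vanishing total weight. Necessity holds already for feasible programs with three relaxed constraints. For harmonic step lengths, the shortest sliding window that always works thus has length of order $\log t$.

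**Key words.** convex programming – Lagrangean duality – subgradient optimization – ergodic convergence – primal convergence – constraint qualification – inconsistent programs

## 1. Introduction

A subgradient method applied to the Lagrangean dual of a convex program solves one subproblem per iteration. The subproblem solutions need not approach feasibility, but suitable averages of them do. The basic result for general convex programs is due to Larsson, Patriksson and Strömberg [11, Theorem 1]. It assumes a Slater point and step lengths $\alpha_t$ that are square-summable with divergent sum. It states that the averages weighted by the step lengths then converge to the primal solution set.

Its proof rests on the convergence of the dual iterates. That convergence is lost when the program has no Lagrange multiplier, and in particular when it has no feasible point. Neither situation is easy to exclude before the program has been solved. This paper identifies the limit of the averages in these situations, and the number of subproblem solutions that an average must draw on in order to reach it.

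### 1.1. Earlier results on primal convergence

**Approach 1 (Using dual convergence).** Shor [19] and Larsson and Liu [9] treat linear programs, and [11] treats convex programs. Sherali and Choi [18] admit more general weights for linear programs, and Gustavsson, Patriksson and Strömberg [6] extend their result to convex programs. In [6,18] the ratios of weights to step lengths are required, among other things, to be nondecreasing and bounded. The $s^k$-rule of [6], which favours late subproblem solutions, is an example. These results need a convergent dual sequence. □

**Approach 2 (Summing the subgradient inequalities).** Nedić and Ozdaglar [12] obtain error bounds for averaged solutions under the Slater condition. Nesterov [14] and Nesterov and Shikhman [15] obtain primal–dual estimates for dual averaging methods. Arguments of this type do not need dual convergence. They use the weights with which the subgradients enter the dual iteration. □

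**Approach 3 (Analyzing the divergence).** Önnheim et al. [16] study inconsistent programs. They construct an ergodic sequence that minimizes the Euclidean norm of the constraint violation in the limit. For *linear* programs they also obtain convergence to the subset on which the objective is least. For smooth functions that are unbounded below, Hirai and Sakabe [7] identify the limiting velocity of gradient descent. □

**Approach 4 (Changing the subproblem).** Augmented Lagrangean methods solve the closest feasible program; see Chiche and Gilbert [4], Dai and Zhang [5], and Andrews, Carpentier and Taylor [2]. The last of these works needs no constraint qualification. The quadratic term in the subproblem, however, generally destroys its separability. □

### 1.2. Motivation and outline

We keep the ordinary subproblem and the dual iteration of [11]. Of the program we assume only convexity and a compact ground set. The step lengths tend to zero, and their partial sums $A_t$ tend to infinity.

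Theorem 1 shows that the averages of [11, Theorem 1] converge to the least-cost points among those of least violation. This extends the conclusion of [16] from linear to convex programs. For consistent programs its proof is a standard argument in the style of Approach 2, and we claim no novelty for that case.

The main result is Theorem 3. It concerns weights whose ratios to the step lengths are nondecreasing, as in [6,18], but possibly unbounded. Under a doubling condition on the step lengths, it gives a necessary and sufficient condition for convergence on all programs: the weight must not concentrate on the last $o(A_t)$ iterations. To our knowledge, neither direction was known. Sufficiency rests on an estimate of the recent velocity of a possibly unbounded dual sequence. Necessity rests on a construction with three constraints.

Section 2 collects the tools, and Section 3 contains the theorems. Section 4 applies them to sliding windows, geometric weights, equal weights and the rules of [6]. Section 5 lists some open questions.

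## 2. Preliminaries

Let $f,h_1,\dots,h_m:\mathbb R^n\to\mathbb R$ be convex, let $h=(h_1,\dots,h_m)$, and let $X\subset\mathbb R^n$ be nonempty, convex and compact. We consider the program

$$\min f(x)\quad\text{s.t.}\quad h(x)\le0,\quad x\in X,\tag{1}$$

which may be inconsistent. Norms and distances are Euclidean, and $[\cdot]_+$ is the projection onto the nonnegative orthant.

### 2.1. Lagrangean duality without consistency

The set $H=h(X)+\mathbb R^m_+$ is closed and convex. Let $v$ be its element of least norm. Then $v\ge0$, since $[v]_+\in H$, and

$$v^T(p-v)\ge0\tag{2}$$

for all $p\in H$. Any vector $p$ that satisfies (2) also satisfies

$$\|p-v\|^2\le\|p\|^2-\|v\|^2.\tag{3}$$

A point $x\in X$ minimizes $\|[h(x)]_+\|$ over $X$ exactly when $h(x)\le v$. We define

$$f^*=\min\{f(x)\mid h(x)\le v,\ x\in X\},\tag{4}$$

and let $X^*$ be the solution set of (4). It is nonempty, convex and compact. If (1) is consistent, then $v=0$ and $X^*$ is the solution set of (1).

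**Lemma 1 (A test for convergence).** *Let $\{z^t\}\subset X$ satisfy $\limsup_t h_i(z^t)\le v_i$ for all $i$. Then $\liminf_t f(z^t)\ge f^*$. If also $\limsup_t f(z^t)\le f^*$, then $\operatorname{dist}(z^t,X^*)\to0$.*

*Proof.* By continuity, every accumulation point is feasible in (4), and under the second hypothesis it is optimal. Both claims follow since $X$ is compact. □

The dual function is $\theta(u)=\min_{x\in X}\{f(x)+u^Th(x)\}$, and $X(u)$ denotes the set of minimizers. Inserting a point of $X^*$, and applying (2) to $p=h(x)$, we obtain, respectively,

$$\theta(u)\le f^*+v^Tu,\qquad \theta(u+v)\ge\theta(u)+\|v\|^2,\qquad u\ge0.\tag{5}$$

### 2.2. Dual subgradient optimization

The conditional subgradient method [10,11] starts from $u^0\ge0$ and sets

$$u^{t+1}=[u^t+\alpha_td^t]_+,\qquad d^t=h(x^t)-\nu^t,\qquad x^t\in X(u^t).\tag{6}$$

Here $\nu^t\le0$, $(\nu^t)^Tu^t=0$, and $\{\nu^t\}$ is bounded. The choice $\nu^t=0$ gives the ordinary projected subgradient method. Any sequence generated by (6) is called a *run*. Throughout the paper,

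$$\alpha_t>0,\qquad\alpha_t\to0,\qquad A_t=\sum_{s=0}^{t-1}\alpha_s\to\infty.\tag{7}$$

Thus $A_0=0$ and $A_t=o(t)$. We write $\bar\alpha=\max_t\alpha_t$.

Given a run, let $G$ bound $\|d^t\|$ for all $t$ and $\|h(x)\|$ for all $x\in X$. Then $\theta$ is $G$-Lipschitz. Put

$$p^t=(u^{t+1}-u^t)/\alpha_t,\qquad w^t=u^t-A_tv.$$

The projection in (6) is nonexpansive, and it changes a coordinate only by raising it to zero. Hence

$$p^t\ge h(x^t),\qquad\|p^t\|\le G,\qquad (p^t)^Tu^{t+1}=(d^t)^Tu^{t+1}=h(x^t)^Tu^t+\alpha_t(d^t)^Tp^t.\tag{8}$$

In particular, $p^t\in H$.

**Lemma 2 (One iteration).** *For all $t$,*

$$f(x^t)-f^*+\frac{\|w^{t+1}\|^2-\|w^t\|^2}{2\alpha_t}\le\frac{\alpha_tG^2}{2}.$$

*Proof.* We have $w^{t+1}=w^t+\alpha_t(p^t-v)$. By (2), (3) and (8),

$$\begin{aligned}\frac{\|w^{t+1}\|^2-\|w^t\|^2}{2\alpha_t}&=(p^t-v)^T(u^t-A_tv)+\frac{\alpha_t}2\|p^t-v\|^2\\&\le(p^t-v)^Tu^t+\frac{\alpha_t}2\|p^t\|^2\\&=(h(x^t)-v)^Tu^t+\alpha_t\Big((d^t)^Tp^t-\tfrac12\|p^t\|^2\Big).\end{aligned}$$

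The last term is at most $\alpha_tG^2/2$. The first equals $\theta(u^t)-f(x^t)-v^Tu^t$, which is at most $f^*-f(x^t)$ by (5). □

### 2.3. Steepest ascent trajectories

For $z\ge0$, the conditional subdifferential

$$\partial_+\theta(z)=\{p\mid\theta(u)\le\theta(z)+p^T(u-z)\ \text{ for all }u\ge0\}$$

is nonempty, closed and convex. Taking $u=z+v$ and using (5) shows that each of its elements satisfies (2), and hence (3). Therefore

$$\Delta(z)=\min\{\|p\|^2\mid p\in\partial_+\theta(z)\}-\|v\|^2\ge0.$$

The next result is that of Brézis [3, Theorem 3.1 and Lemma 3.3], applied to $-\theta$ plus the indicator function of $\mathbb R^m_+$.

**Proposition 1 (Existence of trajectories).** *For each initial point $q(0)\ge0$ there is a unique Lipschitz curve $q:[0,\infty)\to\mathbb R^m_+$ with $q'(\tau)\in\partial_+\theta(q(\tau))$ almost everywhere. The function $\Delta\circ q$ is nonincreasing, and almost everywhere*

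$$(\theta\circ q)'=\|q'\|^2=\Delta\circ q+\|v\|^2.\qquad\square$$

We call such a curve a *trajectory*. By (3), $\|q'-v\|^2\le\Delta(q(0))$ almost everywhere, so

$$\|q(\tau)-q(0)-\tau v\|\le\tau\sqrt{\Delta(q(0))}.\tag{9}$$

The following estimate is known (see Ambrosio, Gigli and Savaré [1, Theorem 4.3.2]). We include its short proof.

**Lemma 3 (Regularization).** *For every trajectory $q$, every $z\ge0$ and every $\tau>0$,*

$$\Delta(q(\tau))\le\Delta(z)+\|q(0)-z\|^2/\tau^2.$$

*Proof.* Let $E(\tau)=\tau\big(\theta(z)-\theta(q(\tau))\big)+\frac12\|q(\tau)-z\|^2$. Almost everywhere,

$$E'=\theta(z)-\theta(q)+(q')^T(q-z)-\tau\|q'\|^2\le-\tau\|q'\|^2.$$

Since $\Delta\circ q$ is nonincreasing, integration gives

$$E(\tau)\le\tfrac12\|q(0)-z\|^2-\tfrac12\tau^2\big(\Delta(q(\tau))+\|v\|^2\big).$$

If $p$ is the shortest element of $\partial_+\theta(z)$, then

$$E(\tau)\ge-\tau p^T(q(\tau)-z)+\tfrac12\|q(\tau)-z\|^2\ge-\tfrac12\tau^2\|p\|^2=-\tfrac12\tau^2\big(\Delta(z)+\|v\|^2\big).$$

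The two bounds give the claim. □

We interpolate a run by setting $u(\sigma)=u^r+(\sigma-A_r)p^r$ and $\alpha(\sigma)=\alpha_r$ for $\sigma\in[A_r,A_{r+1})$. Comparisons of discrete and continuous evolutions, such as the next one, are classical; see the survey by Peypouquet and Sorin [17].

**Lemma 4 (Runs follow trajectories).** *For every trajectory $q$ and all $\sigma,\tau\ge0$,*

$$\|u(\sigma+\tau)-q(\tau)\|^2\le\|u(\sigma)-q(0)\|^2+4G^2\int_\sigma^{\sigma+\tau}\alpha.$$

*Proof.* Let $\sigma+\tau\in(A_r,A_{r+1})$, and write $u=u(\sigma+\tau)$ and $q=q(\tau)$. Using (8), $q\ge0$, the subgradient inequality and the Lipschitz continuity of $\theta$, we get

$$\begin{aligned}(p^r)^T(u-q)&\le(p^r)^T(u^{r+1}-q)\le h(x^r)^T(u^r-q)+\alpha_rG^2\\&\le\theta(u^r)-\theta(q)+\alpha_rG^2\le\theta(u)-\theta(q)+2\alpha_rG^2.\end{aligned}$$

Also, $(q')^T(q-u)\le\theta(q)-\theta(u)$ for almost every $\tau$. Adding the two inequalities shows that the derivative of $\|u-q\|^2$ with respect to $\tau$ is at most $4G^2\alpha_r$. Integration completes the proof. □

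## 3. Ergodic primal convergence

For integers $0\le a<t$, define the *window average*

$$x^{a,t}=\frac1{T_{at}}\sum_{s=a}^{t-1}\alpha_sx^s,\qquad T_{at}=A_t-A_a.$$

Convexity, (8) and Lemma 2 give

$$h(x^{a,t})\le v+\frac{w^t-w^a}{T_{at}},\tag{10}$$

$$f(x^{a,t})-f^*\le\frac{\|w^a\|^2-\|w^t\|^2}{2T_{at}}+\frac{G^2}{2T_{at}}\sum_{s=a}^{t-1}\alpha_s^2.\tag{11}$$

The last term of (11) tends to zero as $t\to\infty$, uniformly in $a$. Indeed, if $\alpha_s\le\varepsilon$ for $s\ge s_0$, and $t>s_0$, then

$$\frac1{T_{at}}\sum_{s=a}^{t-1}\alpha_s^2\le\varepsilon+\frac{1}{A_t-A_{s_0}}\sum_{s<s_0}\alpha_s^2.$$

### 3.1. Weights proportional to the step lengths

The ergodic sequence of [11, Theorem 1] is $\bar x^t=x^{0,t}$.

**Theorem 1 (The full averages converge).** *Let the step lengths satisfy (7). For every program (1) and every run,*

$$\operatorname{dist}(\bar x^t,X^*)\to0,\qquad\|u^t-A_tv\|=o(A_t^{1/2}),\qquad\|[h(\bar x^t)-v]_+\|=o(A_t^{-1/2}).$$

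*Proof.* With $a=0$, the inequality (11) gives

$$f(\bar x^t)-f^*+\frac{\|w^t\|^2}{2A_t}\le o(1).\tag{12}$$

Since $f$ is bounded on $X$, we have $\|w^t\|^2=O(A_t)$. By (10), $\limsup_th_i(\bar x^t)\le v_i$ for all $i$, so Lemma 1 gives $\liminf_tf(\bar x^t)\ge f^*$. Returning to (12), we find that $f(\bar x^t)\to f^*$ and $\|w^t\|^2=o(A_t)$. Lemma 1 and (10) give the remaining claims. □

### 3.2. Averages over windows

When $T_{at}$ is much smaller than $A_t$, the bound on $\|w^t\|$ no longer controls (10) and (11). We need a bound on the mean velocity of $w$ over the window. It involves the quantity

$$\Omega_{at}=\sum_{r=0}^{t-1}\frac{\alpha_r^2}{\max\{T_{at},\,A_t-A_{r+1}\}^2},$$

which depends only on the step lengths.

The proof restarts a trajectory from the run at times that approach the window geometrically. Phases of geometrically decreasing length are familiar from last-iterate analyses, such as that of Jain, Nagaraj and Netrapalli [8]. A similar accumulation of squared errors in the squared slope appears, for inexact proximal steps, in [2, proof of Lemma 2.1].

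**Proposition 2 (Recent dual velocity).** *For every run there is a constant $K$ such that*

$$\frac{\|w^t-w^a\|^2}{T_{at}^2}\le\frac K{A_t}+128\,G^2\,\Omega_{at},\qquad0\le a<t.$$

*Proof.* By Theorem 1, there is a constant $B\ge f^*-\theta(0)$ such that $\|u(\sigma)-\sigma v\|^2\le BA_t$ for all $t\ge1$ and $\sigma\le A_t$. Write $A=A_t$ and $T=T_{at}$. If $T>A/4$, the left-hand side is at most $64B/A$. Otherwise, choose $J\ge1$ with $A/4<2^JT\le A/2$, and put

$$\sigma_j=A-2^jT,\qquad j=0,\dots,J.$$

Thus $\sigma_0=A_a$ and $\sigma_J\ge A/2$. We construct points $z^j$ near $u(\sigma_j)$ at which $\Delta$ is small.

Let $z^J$ maximize $\theta(u)-\|u\|^2/(2\sigma_J)$ over $u\ge0$. Then $p=z^J/\sigma_J$ belongs to $\partial_+\theta(z^J)$. By (5),

$$\theta(0)\le\theta(z^J)-p^Tz^J\le f^*-\sigma_J\,p^T(p-v),$$

so $p^T(p-v)\le B/\sigma_J$. By (2), $\|p-v\|^2\le B/\sigma_J$, and hence $\|z^J-\sigma_Jv\|^2\le BA$. Moreover, $\|p\|^2-\|v\|^2\le2p^T(p-v)$. Therefore

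$$\Delta(z^J)\le4B/A,\qquad\|u(\sigma_J)-z^J\|^2\le4BA.\tag{13}$$

For $0\le j<J$, let $z^j$ be the point that the trajectory starting at $u(\sigma_{j+1})$ reaches after time $\sigma_j-\sigma_{j+1}=2^jT$. Lemmas 4 and 3 give

$$\|u(\sigma_j)-z^j\|^2\le4G^2\int_{\sigma_{j+1}}^{\sigma_j}\alpha,\qquad\Delta(z^j)\le\Delta(z^{j+1})+\frac{\|u(\sigma_{j+1})-z^{j+1}\|^2}{(2^jT)^2}.\tag{14}$$

We sum the second inequality over $j$. Using (13), $2^{J-1}T>A/8$, and $A-\sigma\le2^{j+1}T$ on $[\sigma_{j+1},\sigma_j]$, we obtain

$$\Delta(z^0)\le\frac{260B}A+\sum_{j=1}^{J-1}\frac{4G^2}{(2^{j-1}T)^2}\int_{\sigma_{j+1}}^{\sigma_j}\alpha\ \le\ \frac{260B}A+64G^2\int_0^{\sigma_1}\frac{\alpha(\sigma)\,d\sigma}{(A-\sigma)^2}.\tag{15}$$

Finally, let $q$ be the trajectory starting at $z^0$, and let $I=\int_{\sigma_1}^A\alpha$. Write

$$w^t-w^a=\big(u(A)-q(T)\big)+\big(q(T)-z^0-Tv\big)+\big(z^0-u(\sigma_0)\big).$$

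By (14) and Lemma 4, the first and third terms each have norm at most $2G\sqrt I$. By (9), the second has norm at most $T\sqrt{\Delta(z^0)}$. Using (15) and $A-\sigma_1=2T$, we conclude that

$$\frac{\|w^t-w^a\|^2}{T^2}\le2\Delta(z^0)+\frac{32G^2I}{T^2}\le\frac{520B}A+128G^2\int_0^A\frac{\alpha(\sigma)\,d\sigma}{\max\{T,A-\sigma\}^2}.$$

The last integral is at most $\Omega_{at}$, so we may take $K=520B$. □

**Theorem 2 (Window averages converge).** *Let the step lengths satisfy (7), and let the integers $0\le a_t<t$ be such that $A_t\Omega_{a_tt}$ is bounded. For every program (1) and every run,*

$$\operatorname{dist}(x^{a_t,t},X^*)\to0,\qquad\|[h(x^{a_t,t})-v]_+\|=O(A_t^{-1/2}).$$

*Proof.* Write $a=a_t$. Proposition 2 gives $\|w^t-w^a\|/T_{at}=O(A_t^{-1/2})$, so the second claim follows from (10). By Theorem 1, $\max_{s\le t}\|w^s\|=o(A_t^{1/2})$. Therefore

$$\frac{\big|\|w^a\|^2-\|w^t\|^2\big|}{2T_{at}}\le\max_{s\le t}\|w^s\|\cdot\frac{\|w^t-w^a\|}{T_{at}}\to0.$$

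By (11), $\limsup_tf(x^{a,t})\le f^*$, and Lemma 1 applies. □

### 3.3. Doubling step lengths and monotone weights

**Assumption 1 (Doubling condition).** *There is an $L\ge1$ such that $L^{-1}\le\alpha_s/\alpha_r\le L$ whenever $r\le s\le2r+1$.* □

This holds whenever $\alpha_t$ lies between two positive multiples of $(t+1)^{-\omega}$, with $0<\omega\le1$. In particular, it holds for the generalized harmonic step lengths of [11, Section 3.2].

**Lemma 5 (Counting iterations).** *Under (7) and Assumption 1, there is a constant $K'$ such that*

$$\Omega_{at}\le\frac{3L^2}{t-a}+\frac{K'}{A_t},\qquad0\le a<t.$$

*Proof.* It suffices to consider large $t$. Put $N=t-a$ and $r_0=\lceil A_t\rceil$. Since $A_r=o(r)$, we have $r_0<t$ and $A_{r_0}\le A_t/2$. The terms of $\Omega_{at}$ with $r<r_0$ thus sum to at most $4\bar\alpha A_{r_0}/A_t^2\le2\bar\alpha/A_t$.

Let $r_0\le r<t$. The number $\max\{T_{at},A_t-A_{r+1}\}$ is the sum of $\alpha_s$ over the integer interval $S=[\min\{a,r+1\},\,t-1]$. This interval has $N_r=\max\{N,t-r-1\}$ elements. Either $S$ is contained in $[\lfloor r/2\rfloor,2r+1]$, or it contains one of the intervals $[\lfloor r/2\rfloor,r]$ and $[r+1,2r+1]$. Hence at least $\min\{N_r,(r+1)/2\}$ indices $s\in S$ satisfy $\alpha_s\ge\alpha_r/L$.

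The $r$th term of $\Omega_{at}$ is therefore at most $L^2\big(N_r^{-2}+4(r+1)^{-2}\big)$. The claim follows, since $\sum_{j\ge0}\max\{N,j\}^{-2}\le3/N$ and $\sum_{r\ge r_0}(r+1)^{-2}\le1/A_t$. □

We now consider ergodic sequences

$$\tilde x^t=\sum_{s=0}^{t-1}\lambda_{ts}x^s,\qquad\lambda_{ts}\ge0,\qquad\sum_{s=0}^{t-1}\lambda_{ts}=1.$$

The weights are called *monotone* if, for each $t$, the ratio $\gamma_{ts}=\lambda_{ts}/\alpha_s$ is nondecreasing in $s$. In that case, put $\gamma_{t,-1}=0$ and $\pi_{ta}=(\gamma_{ta}-\gamma_{t,a-1})T_{at}\ge0$. Then $\lambda_{ts}=\sum_{a\le s}\pi_{ta}\alpha_s/T_{at}$, so

$$\tilde x^t=\sum_{a=0}^{t-1}\pi_{ta}x^{a,t},\qquad\sum_{a=0}^{t-1}\pi_{ta}=1.\tag{16}$$

For real $N\ge0$, let $\Lambda_t(N)=\sum_{s:\,t-s\le N}\lambda_{ts}$. This is the total weight of the last $\lfloor N\rfloor$ subproblem solutions.

**Theorem 3 (The exact condition on monotone weights).** *Fix step lengths that satisfy (7) and Assumption 1, and fix monotone weights. The following statements are equivalent.*

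*(a) For every program (1) and every run, $\operatorname{dist}(\tilde x^t,X^*)\to0$.*

*(b) The same holds for every consistent program (1) with $n=4$, $m=3$ and linear $f$ and $h$, and every run with $u^0=0$ and $\nu^t\equiv0$.*

*(c) The weights satisfy*

$$\lim_{\varepsilon\downarrow0}\ \limsup_{t\to\infty}\ \Lambda_t(\varepsilon A_t)=0.\tag{17}$$

*Proof.* Clearly (a) implies (b).

**(c) implies (a).** A window with $t-a\le N$ puts all its weight on indices $s$ with $t-s\le N$. Hence $\sum_{a:\,t-a\le N}\pi_{ta}\le\Lambda_t(N)$. By (16) and the convexity of the distance function, for $\varepsilon>0$ and large $t$,

$$\operatorname{dist}(\tilde x^t,X^*)\le\operatorname{diam}(X)\,\Lambda_t(\varepsilon A_t)+\max_{a:\,t-a>\varepsilon A_t}\operatorname{dist}(x^{a,t},X^*).$$

Let $a_t$ attain the maximum. By Lemma 5, $A_t\Omega_{a_tt}\le3L^2/\varepsilon+K'$, so the maximum tends to zero by Theorem 2. Letting $t\to\infty$ and then $\varepsilon\downarrow0$ proves (a).

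**(b) implies (c).** Suppose that (17) fails. Then there are a constant $c\in(0,1)$ and a sequence of pairs of positive integers $(t,N)$ along which

$$t\to\infty,\qquad N/A_t\to0,\qquad\Lambda_t(N)>c.\tag{18}$$

We build the dual function together with the run, as an infimum of affine functions, in the manner of the resisting oracles of Nemirovski and Yudin [13]. In each stage the iterates first travel to a distance of order $A_t^{1/2}$ from the origin. There, an oscillation of the third multiplier makes every second subproblem solution expensive for $2N$ iterations.

*Step 0: the setting.* For $x=(x_0,x_1,x_2,x_3)$, let $f(x)=x_0$ and $h(x)=(x_1,x_2,x_3)$. We identify $x$ with the affine function $u\mapsto f(x)+u^Th(x)$, and write $u=(y,\zeta)\in\mathbb R^2\times\mathbb R$.

A *partial run* of length $\ell$ for a finite family $F$ of affine functions consists of points $u^0=0,u^1,\dots,u^\ell$ and members $x^0,\dots,x^{\ell-1}$ of $F$. For $s<\ell$, the function $x^s$ must attain the minimum of $F$ at $u^s$, and $u^{s+1}=[u^s+\alpha_sh(x^s)]_+$.

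Put

$$M_k=\tfrac c4(1-2^{-k}),\qquad e^k=(1,2^{-k}),\qquad b^k=(-2^{-k-1},1).$$

Then $(b^k)^Te^k=2^{-k-1}$, and $(b^k)^Te^j\le0$ for $j>k$.

We construct finite families $F_0\subset F_1\subset\cdots$, with pointwise minima $\theta_k$, and partial runs for them of lengths $\ell_0<\ell_1<\cdots$. Each partial run extends the preceding one, and the following properties hold.

(i) Each member of $F_k$ has constant term in $[0,2]$ and gradient of norm at most $L+2$. Its gradient in $y$ has a positive inner product with $e^j$ for every $j>k$.

(ii) For $s\le\ell_k$ we have $\theta_k(u^s)\le M_k$ and $L\zeta^s\le\frac12$. Moreover, $\zeta^{\ell_k}=0$.

Start with $F_0=\{u\mapsto y_1\}$ and $\ell_0=0$. Stage $k\ge1$ adds three functions $P_k,Q_k,R_k$. Their slopes in $\zeta$ are $0$, $1$ and $-L$, respectively, and $Q_k=P_k+\zeta$. Suppose that stage $k-1$ is complete.

*Step 1: passing the level $M_{k-1}$.* Continue the partial run for $F_{k-1}$ without selecting any $Q_j$. This is possible and keeps $\zeta^s=0$, because $Q_j=P_j$ when $\zeta=0$ and all other members have nonpositive slope in $\zeta$.

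There is a first index $r>\ell_{k-1}$ with $\theta_{k-1}(u^r)>M_{k-1}$. To see this, use (i) to choose a positive multiple $\hat u$ of $(e^k,0)$ with $\theta_{k-1}(\hat u)\ge M_{k-1}+1$. If there were no such index, then $h(x^s)^T(\hat u-u^s)\ge1$ for all $s\ge\ell_{k-1}$, and so

$$\|u^{s+1}-\hat u\|^2\le\|u^s-\hat u\|^2-2\alpha_s+(L+2)^2\alpha_s^2.$$

This contradicts (7). We stop the partial run at $u^r$.

*Step 2: the new functions.* Define $\kappa>0$ by

$$2\kappa^2=\min\{(L+1)^{-1},\,M_k-M_{k-1}\}.$$

Take a pair $(t,N)$ from (18), and write $A=A_t$. In Steps 2 and 3, asymptotic notation refers to the limit (18), with $k$, $\kappa$ and $u^0,\dots,u^r$ fixed. Each of the finitely many requirements below holds for all pairs sufficiently far along the sequence. We fix such a pair and call its first entry $t_k$.

Among the indices $t-N,\dots,t-1$, those of one parity carry total weight greater than $c/2$. Choose $a\in\{t-N-1,t-N\}$ so that these indices belong to $\{a+1,a+3,\dots,a+2N-1\}$, and put $\ell_k=a+2N\ge t$.

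Since $N=o(A)$ and $A=o(t)$, we have $a>r$, $\ell_k\le2a+1$ and $A_a=A(1+o(1))$. By Assumption 1, any two step lengths with indices in $[a,\ell_k]$ have ratio at most $L$. By (7), each of them is at most $1/(2L)$.

Define

$$g=\kappa A^{-1/2}e^k,\qquad\hat y=y^r+(A_a-A_r)g,\qquad\xi=\frac{b^k}{(b^k)^T\hat y}.$$

Then $\hat y=\kappa A^{1/2}(e^k+o(1))$ and $\xi=2^{k+1}\kappa^{-1}A^{-1/2}(1+o(1))\,b^k$. In particular, $\|g\|\le2\kappa A^{-1/2}$ and $\|\xi\|\ge\kappa^{-1}A^{-1/2}$. Consequently,

$$g\to0,\qquad\xi\to0,\qquad\xi^Tg>0,\qquad(L+1)\|g\|\le\|\xi\|,\qquad LN\|\xi\|^2\le1.\tag{19}$$

The last inequality holds because $N/A\to0$.

Let $F_k$ consist of $F_{k-1}$ and the three functions

$$P_k(u)=M_{k-1}+g^Ty,\qquad Q_k(u)=P_k(u)+\zeta,\qquad R_k(u)=P_k(u)+1-\xi^Ty-L\zeta.$$

Property (i) holds, since $g$ and $\xi$ are small and $g^Te^j>0\ge\xi^Te^j$ for $j>k$. Extend the iteration by selecting

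$$x^s=\begin{cases}P_k,&r\le s<a,\\Q_k,&s=a,\,a+2,\dots,\ell_k-2,\\R_k,&s=a+1,\,a+3,\dots,\ell_k-1.\end{cases}$$

*Step 3: verification.* We first locate the iterates. For $r\le s\le a$ we have $y^s=y^r+(A_s-A_r)g$ and $\zeta^s=0$, so $y^a=\hat y$. For $a\le s\le\ell_k$,

$$\|y^s-\hat y\|\le2N\bar\alpha(\|g\|+\|\xi\|)=o(A^{1/2}).$$

Thus $y^s=\kappa A^{1/2}(e^k+o(1))$, uniformly in this range. Both coordinates of $y^s$ are positive, so the projection does not act on $y$.

If $s=a+2i<\ell_k$ and $\zeta^s=0$, then $\zeta^{s+1}=\alpha_s$ and $\zeta^{s+2}=[\alpha_s-L\alpha_{s+1}]_+=0$. This proves the claims on $\zeta$ in (ii). Since $\|e^k\|^2<2$, we also have

$$P_k(u^s)\le M_{k-1}+2\kappa^2\le M_k,\qquad r\le s\le\ell_k.\tag{20}$$

Together with $\theta_{k-1}(u^s)\le M_{k-1}$ for $s<r$, this proves (ii). It remains to check that $x^s$ attains the minimum of $F_k$ at $u^s$ for every $s<\ell_k$.

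First let $s<r$. Then $Q_k(u^s)\ge P_k(u^s)\ge M_{k-1}\ge\theta_{k-1}(u^s)$. Also $R_k(u^s)-P_k(u^s)\ge\frac12-\xi^Ty^s\ge0$, since $\xi\to0$. The earlier selections therefore remain valid.

Next we show that $\theta_{k-1}(u^s)>P_k(u^s)$ for $r\le s\le\ell_k$. At $s=r$ this follows from the choice of $r$ and from $g\to0$. By (i), all members of $F_{k-1}$ have slope at least some fixed $\beta>0$ in the direction $(e^k,0)$, while the slope of $P_k$ tends to zero. The inequality thus persists up to $s=a$. For $a\le s\le\ell_k$ we have $\theta_{k-1}(u^s)\ge\kappa A^{1/2}(\beta-o(1))$, which exceeds the bound in (20).

Finally we compare the three new functions. Put $\rho_s=1-\xi^Ty^s$. For $r\le s\le a$ we have $\rho_s\ge\rho_a=0$ and $\zeta^s=0$, so $P_k=Q_k\le R_k$ at $u^s$. For $s=a+2i<\ell_k$, the relations (19) and $\alpha_s\le L\alpha_{s+1}$ give $\rho_{s+1}\le\rho_s$ and

$$\rho_{s+2}-\rho_s=\alpha_{s+1}\|\xi\|^2-(\alpha_s+\alpha_{s+1})\,\xi^Tg\ \in\ \big[0,\ \alpha_{s+1}\|\xi\|^2\big].$$

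Summing over the preceding pairs of iterations yields $0\le\rho_s\le NL\alpha_s\|\xi\|^2\le\alpha_s$. At $u^s$ we therefore have $Q_k=P_k\le R_k$. At $u^{s+1}$ we have $R_k-P_k=\rho_{s+1}-L\alpha_s\le0$ and $P_k\le Q_k$. All selections are valid, and stage $k$ is complete.

*Step 4: the program.* Let $X\subset\mathbb R^4$ be the closed convex hull of $\bigcup_kF_k$. It is compact by (i), and its dual function is $\theta=\inf_k\theta_k$. Each $x^s$ attains $\theta_k(u^s)$ for all large $k$, so $x^s\in X(u^s)$. We have thus constructed a run with $u^0=0$ and $\nu^t\equiv0$.

Since $t_k\to\infty$ and $\kappa\le1$ at each stage, the points $P_k$ converge to $(c/4,0,0,0)\in X$. The program is therefore consistent, and $f^*\le c/4$. On the other hand, $f\ge0$ on $X$ and $f(R_k)\ge1$, so the choice of parity gives $f(\tilde x^{t_k})>c/2$. As $f$ is 1-Lipschitz, $\operatorname{dist}(\tilde x^{t_k},X^*)>c/4$ for all $k\ge1$. Hence (b) fails. □

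## 4. Application to specific averaging rules

Given the step lengths, we call an averaging rule *universal* if it has property (a) of Theorem 3.

**Corollary 1 (Windows, geometric weights and power weights).** *Let the step lengths be nonincreasing and satisfy (7) and Assumption 1.*

*(i) The arithmetic mean of the last $N_t$ subproblem solutions, where $1\le N_t\le t$, is universal if and only if $\liminf_tN_t/A_t>0$.*

*(ii) The rule $\lambda_{ts}\propto(1-\beta_t)^{t-1-s}$, where $0<\beta_t<1$, is universal if and only if $\limsup_t\beta_tA_t<\infty$.*

*(iii) For each $k\ge0$, the $s^k$-rule $\lambda_{ts}\propto(s+1)^k$ is universal.*

*Proof.* All these weights are nondecreasing in $s$, and hence monotone. We check (17). In (i), $\Lambda_t(N)=\min\{1,\lfloor N\rfloor/N_t\}$, which gives the claim.

In (ii), the inequality $(1-\beta_t)^t\le(1+t\beta_t)^{-1}$ shows that each weight is at most $\beta_t+1/t$. Thus, for large $t$,

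$$1-(1-\beta_t)^{\lfloor\varepsilon A_t\rfloor}\le\Lambda_t(\varepsilon A_t)\le\varepsilon A_t(\beta_t+1/t).$$

The upper bound gives sufficiency, and the lower bound gives necessity.

In (iii), each weight is at most $(k+1)/t$, and $A_t/t\to0$. □

For $\alpha_t=\mu/(b+t)$, with $\mu,b>0$, the shortest universal window has length of order $\log t$. For $\alpha_t=\mu(t+1)^{-\omega}$, with $0<\omega<1$, the order is $t^{1-\omega}$.

For bounded ratios $\gamma_{ts}$, as in [6,18], the doubling condition can be replaced by another one.

**Corollary 2 (Bounded ratios).** *Let the step lengths satisfy (7) and $\sup_t\alpha_tA_{t+1}<\infty$. (The latter holds if they are nonincreasing and square-summable.) Then every monotone rule with $\Gamma=\sup_{t,s}\gamma_{ts}<\infty$ is universal.*

*Proof.* The parenthetical claim follows from $\alpha_tA_{t+1}\le\sum_{s\le t}\alpha_s^2$. Let $C=\sup_t\alpha_tA_{t+1}$, and fix $\varepsilon>0$. In (16), the windows with $T_{at}<\varepsilon$ have total coefficient at most $\varepsilon\Gamma$.

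Suppose that $T_{at}\ge\varepsilon$. The terms of $\Omega_{at}$ with $A_{r+1}\le A_t/2$ sum to at most $2\bar\alpha/A_t$. In the other terms $\alpha_r\le2C/A_t$, so they sum to at most

$$\frac{2C}{A_t}\int_0^\infty\frac{d\sigma}{\max\{\varepsilon,\sigma-\bar\alpha\}^2}.$$

Hence $A_t\Omega_{at}$ is bounded over these windows. As in the proof of Theorem 3, Theorem 2 gives $\limsup_t\operatorname{dist}(\tilde x^t,X^*)\le\varepsilon\Gamma\operatorname{diam}(X)$. Let $\varepsilon\downarrow0$. □

For such step lengths, the rules of [6,18] thus need neither dual convergence nor a consistent program. When the dual iterates do converge, the result of [6] also covers irregular step lengths that Theorem 3 and Corollary 2 do not.

*Remark 1 (Monotonicity cannot simply be dropped).* Theorem 2 of [11] asserts convergence of the equally weighted averages, under the Slater condition, for all step lengths $\alpha_t\in[\mu/(b+t),M/(b+t)]$. Corollary 1(iii) with $k=0$ proves this for nonincreasing step lengths, and without the Slater condition. For $\mu<M$, some such restriction is needed.

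Consider minimizing $-x$ subject to $x\le0$ and $x\in[-1,1]$. Let $u^0=1$, $\alpha_{2j}=2/(j+1)$ and $\alpha_{2j+1}=1/(j+1)$, so that $\alpha_t\in[2/(t+2),4/(t+2)]$. The choices $x^{2j}=1/2$ and $x^{2j+1}=-1$ define a run with $u^{2j}=1$. Its arithmetic means tend to $-1/4$, whereas $X^*=\{0\}$. Here Assumption 1 and (17) hold, but the weights are not monotone. The proof in [11] replaces $\alpha_s^{-1}$ by an upper bound in front of an increment that may be negative. □

## 5. Conclusions and further research

For convex programs over a compact set, and vanishing step lengths with divergent sum, the averages weighted by the step lengths solve the closest consistent program in the limit. No constraint qualification is needed. Under the doubling condition, a monotone averaging rule has the same property for all programs and runs exactly when it satisfies (17).

We have not characterized the universal rules among nonmonotone weights, or for step lengths that violate the doubling condition. The counterexample uses three constraints and a particular choice among tied subproblem solutions. It remains open whether shorter windows suffice with two constraints, or under a prescribed tie-breaking rule.

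## References

1. Ambrosio, L., Gigli, N., Savaré, G. (2008): Gradient Flows in Metric Spaces and in the Space of Probability Measures, 2nd edition. Birkhäuser, Basel
2. Andrews, R., Carpentier, J., Taylor, A. (2025): Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms. arXiv:2506.22428
3. Brézis, H. (1973): Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, Amsterdam
4. Chiche, A., Gilbert, J.Ch. (2016): How the augmented Lagrangian algorithm can deal with an infeasible convex quadratic optimization problem. J. Convex Anal. **23**, 425–459
5. Dai, Y.-H., Zhang, L. (2023): The augmented Lagrangian method can approximately solve convex optimization with least constraint violation. Math. Program. **200**, 633–667
6. Gustavsson, E., Patriksson, M., Strömberg, A.-B. (2015): Primal convergence from dual subgradient methods for convex optimization. Math. Program. **150**, 365–390
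7. Hirai, H., Sakabe, K. (2024): Gradient descent for unbounded convex functions on Hadamard manifolds and its applications to scaling problems. arXiv:2404.09746
8. Jain, P., Nagaraj, D., Netrapalli, P. (2021): Making the last iterate of SGD information theoretically optimal. SIAM J. Optim. **31**, 1108–1130
9. Larsson, T., Liu, Z. (1997): A Lagrangean relaxation scheme for structured linear programs with application to multicommodity network flows. Optimization **40**, 247–284
10. Larsson, T., Patriksson, M., Strömberg, A.-B. (1996): Conditional subgradient optimization – Theory and applications. Eur. J. Oper. Res. **88**, 382–403
11. Larsson, T., Patriksson, M., Strömberg, A.-B. (1999): Ergodic, primal convergence in dual subgradient schemes for convex programming. Math. Program. **86**, 283–312
12. Nedić, A., Ozdaglar, A. (2009): Approximate primal solutions and rate analysis for dual subgradient methods. SIAM J. Optim. **19**, 1757–1780
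13. Nemirovski, A.S., Yudin, D.B. (1983): Problem Complexity and Method Efficiency in Optimization. Wiley, Chichester
14. Nesterov, Yu. (2009): Primal-dual subgradient methods for convex problems. Math. Program. **120**, 221–259
15. Nesterov, Yu., Shikhman, V. (2018): Dual subgradient method with averaging for optimal resource allocation. Eur. J. Oper. Res. **270**, 907–916
16. Önnheim, M., Gustavsson, E., Strömberg, A.-B., Patriksson, M., Larsson, T. (2017): Ergodic, primal convergence in dual subgradient schemes for convex programming, II: the case of inconsistent primal problems. Math. Program. **163**, 57–84
17. Peypouquet, J., Sorin, S. (2010): Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time. J. Convex Anal. **17**, 1113–1163
18. Sherali, H.D., Choi, G. (1996): Recovery of primal solutions when using subgradient optimization methods to solve Lagrangian duals of linear programs. Oper. Res. Lett. **19**, 105–113
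19. Shor, N.Z. (1985): Minimization Methods for Non-Differentiable Functions. Springer, Berlin
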